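\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Jacobian-Free Backpropagation Denoises the Gradient\\ in Randomly Initialized Implicit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobian-free backpropagation (JFB) trains an implicit network by deleting the inverse Jacobian from its gradient, and is usually analyzed as a biased shortcut. We show that in randomly initialized networks the deleted term acts as noise. If a contractive network has a random bias, and its feedback passes through a normalization and a random orthogonal layer, then JFB is \emph{exactly} the conditional expectation of the true gradient given the equilibrium activations. This holds at every width and for every contraction factor $\gamma<1$. We then follow a nonlinear weight-tied layer with a frozen readout through training, in the wide and lazy regime. Stochastic JFB fits any labels on distinct unit inputs at a linear rate. It needs no conditioning assumption and, when the layer is iterated finitely often, no contraction. It can also need exponentially fewer samples than the exact gradient. At infinite width, with a centered absolute value activation, JFB learns a linear function on the sphere in $\R^p$ to fixed accuracy from $O(p^2)$ samples. The interpolant found with exact gradients needs $e^{\Omega(p)}$ samples when $1-\gamma\le e^{-p/10}$, and also when a mildly expansive layer is iterated $p$ times.
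\end{abstract}

\noindent An implicit network \cite{bai} maps data $d$ to an inference by way of a fixed point,
\begin{equation}\label{eq:net}
\sN_\Theta(d)=S_\Theta(u^\star),\qquad u^\star=T_\Theta(u^\star;d).
\end{equation}
With $\sJ=\I-\partial T_\Theta/\partial u$ evaluated at $u^\star$, the gradient of a loss $\ell$ is
\begin{equation}\label{eq:grad}
g^{\rm exact}=\frac{\partial\ell}{\partial S}\left[\frac{\partial S_\Theta}{\partial u}\,\sJ^{-1}\frac{\partial T_\Theta}{\partial\Theta}+\frac{\partial S_\Theta}{\partial\Theta}\right].
\end{equation}
Wu Fung et al.\ \cite{jfb} proposed replacing $\sJ^{-1}$ by the identity. We denote the result by $g^{\rm JFB}$. They proved that it gives descent on a single sample when a condition number is below $1/\gamma$, where $\gamma$ is the contraction factor of $T_\Theta$. Their experiments went well beyond that theorem. Minibatch training succeeded although neither conditioning nor contraction was enforced, and test accuracy was higher than with the exact gradient.\footnote{Their two networks differed in the use of batch normalization, so this comparison is only suggestive.} This leaves three questions.
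\begin{itemize}
\item[$\blacktriangleright$] What is lost when $\sJ^{-1}$ is dropped, given that it can be far from $\I$?
\item[$\blacktriangleright$] Does stochastic JFB reach a global minimizer of a nonlinear network?
\item[$\blacktriangleright$] Can JFB learn better than the gradient it approximates?
\end{itemize}
We answer them for networks whose feedback layer is drawn at random. Our main result is an identity. For normalized feedback through a random orthogonal layer (Assumption \ref{ass:layer} and Corollary \ref{cor:rb}),
\begin{equation}\label{eq:headline}
\E\big[\,g^{\rm exact}\ \big|\ \text{equilibrium activations}\,\big]=g^{\rm JFB}.
\end{equation}
There is no error term and no limit. JFB is then the Rao--Blackwellization of implicit differentiation: it has the same mean and no larger variance.

For a wide weight-tied layer, the deleted term remains orthogonal to all JFB directions during lazy training (Theorem \ref{thm:orth}). This gives global convergence of stochastic JFB (Theorem \ref{thm:conv}). For smooth activations and normalized feedback, we also prove a risk bound at polynomial width that does not require the forward pass to converge (Theorem \ref{thm:finite}). Lastly, the deleted term lets the network memorize each sample separately, and at infinite width this can cost exponentially many samples (Theorem \ref{thm:sep} and Corollary \ref{cor:exp}).

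\section{Why Drop the Jacobian?}

\paragraph{The usual reason: cost}
Existing analyses treat the exact gradient as the ideal and bound the damage done by departing from it. Geng et al.\ \cite{geng} give descent conditions for truncated gradients. Bolte et al.\ \cite{bolte} bound the error of one-step differentiation, which is small for fast solvers. Gelphman et al.\ \cite{gelphman} prove that minibatch JFB converges to stationary points in optimal control. They assume contraction, the $1/\gamma$ conditioning bound and a variance bound, and they ask for a theory without contraction. Dandapanthula and Ramdas \cite{dr} study JFB dynamics in linear and single-index models. The global convergence results of \cite{kawaguchi,gao} use the exact gradient.

\paragraph{A second reason: noise}
A forward pass only multiplies by the feedback matrix. The Jacobian solve multiplies by its transpose, and so probes parts of the matrix that the equilibrium does not use. We show that these parts contribute nothing on average, although they can account for almost all of the gradient's norm. Related effects are known in explicit networks, where gradients shatter with depth \cite{balduzzi}, become useless in chaotic iterations \cite{metz}, and give nearly diagonal tangent kernels that generalize poorly \cite{xiao}. The last mechanism drives our lower bound. To our knowledge, the identity \eqref{eq:headline} and the resulting comparison with JFB are new.

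\paragraph{Limitations}
The identity needs the random layer to be independent of the other weights, as it is at initialization. The training results are in the lazy regime \cite{jacot,chizat} and do not address feature learning. Except in Theorem \ref{thm:finite}, they let the width tend to infinity with everything else fixed. We make no claim that JFB is safe for arbitrary weights.

\section{Random Implicit Network Formulation}

Norms are Euclidean for vectors, spectral for operators, and Frobenius for weights and gradients. A \emph{Haar} matrix is a uniformly distributed orthogonal matrix. Our first setting allows a block of any depth, provided one of its layers is Haar. The data $d$ is fixed and suppressed.

\begin{assumption}\label{ass:layer}
The operator on $\R^n$ has the form
\begin{equation}\label{eq:block}
T_\Theta(u)=F_\Theta\big(u,\,OH(u)\big)+b .
\end{equation}
The maps $F_\Theta$, $S_\Theta$ and $\ell$ are continuously differentiable in their arguments and weights. The map $H\colon\R^n\to\R^m$ is Lipschitz and has no trainable weights. There is $\gamma<1$ such that $T_\Theta$ is $\gamma$-Lipschitz for every orthogonal $O$. The matrix $O$ is Haar, the bias $b$ is independent of $O$ and has a density, and the other weights are fixed.
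\end{assumption}

The entries of $O$ and $b$ may be among the trainable weights. The first argument of $F_\Theta$ carries any feedback that bypasses $O$, such as a skip connection. We call the feedback \emph{normalized} if $F_\Theta$ does not depend on this argument and $\|H\|$ is almost surely constant near $u^\star$. An example is $H(u)=(u,1)/\sqrt{\|u\|^2+1}$.

\begin{remark}
A spectrally normalized Gaussian matrix $W$ has the same law as $WO$ for an independent Haar $O$. Absorbing $W$ into $F_\Theta$ shows that such layers are covered too.
\end{remark}

\paragraph{A wide network}
To study training we take one layer of width $n$ and unit inputs $d\in\R^p$. With $\varepsilon=n^{-1/4}$, let
\begin{equation}\label{eq:wide}
T_\Theta(u;d)=\gamma O\sigma(u)+sUd+\varepsilon\sqrt n\,\Theta\,\psi(u,d),
\qquad \psi(u,d)=\Big(\frac{\sigma(u)}{\sqrt n},\,d,\,1\Big).
\end{equation}
The trainable matrix $\Theta\in\R^{n\times(n+p+1)}$ starts at zero and holds the changes to the feedback weights, input weights and bias. Thus the feedback matrix is $W_\Theta=\gamma O+\varepsilon A$, where $A$ consists of the first $n$ columns of $\Theta$. The inference is
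\[
\sN_\Theta(d)=\frac{\ip{c}{\sigma(u^{(L)})}}{\varepsilon n},\qquad u^{(0)}=Ud,\qquad u^{(l+1)}=T_\Theta(u^{(l)};d).
\]
The choice $L=\infty$ gives the implicit network, with $u^{(\infty)}=u^\star$. The readout $c$ is frozen, so all learning takes place in the iterated layer.

\begin{assumption}\label{ass:wide}
The matrix $O$ is Haar, $U$ and $c$ have i.i.d.\ standard Gaussian entries, and the three are independent. The activation $\sigma$ is $1$-Lipschitz, not affine, and $C^1$ outside a finite set, on which $\sigma'$ is given any values in $[-1,1]$. For a standard Gaussian $Z$,
\[
\max\{1,\gamma^2\}\,\E\sigma(Z)^2\le\tfrac12,\qquad s^2=1-\gamma^2\,\E\sigma(Z)^2 .
\]
Either $L=\infty$ and $0<\gamma<1$, or $1\le L<\infty$ and $\gamma>0$.
\end{assumption}

The choice of $s$ gives the latent coordinates unit variance in the limit, and $s^2\ge1/2$. ReLU and $\tanh$ are admissible for $\gamma\le1$. The \emph{centered absolute value} $\sigma(x)=|x|-\sqrt{2/\pi}$ is admissible for $\gamma\le1.17$. It preserves gradient norms, as recommended for Lipschitz networks in \cite{anil}. Orthogonal initialization of implicit networks is advocated in \cite{agarwala}.

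\section{Backpropagation}

Under Assumption \ref{ass:layer}, put $h=H(u^\star)$ and $w=Oh$. Let $\sF$ be the $\sigma$-field generated by the equilibrium activations $(u^\star,w)$. Every factor in \eqref{eq:grad} other than $\sJ^{-1}$ is $\sF$-measurable. Write $F_1,F_2$ for the two partial Jacobians of $F_\Theta$ at $(u^\star,w)$, and $H'$ for the Jacobian of $H$ at $u^\star$. Then
\begin{equation}\label{eq:Jbar}
\sJ=\I-F_1-F_2\,O\,H',\qquad\text{and we define}\qquad
\bar\sJ=\I-F_1-F_2\,\frac{wh^\top}{\|h\|^2}\,H',
\end{equation}
with the fraction read as zero if $h=0$. Thus $\bar\sJ$ keeps only the rank-one part of $O$ that the equilibrium uses.

\begin{theorem}\label{thm:id}
Under Assumption \ref{ass:layer}, $\sJ$ and $\bar\sJ$ almost surely exist and are invertible, and
\[
\E\big[\sJ^{-1}\mid\sF\big]=\bar\sJ^{-1}.
\]
\end{theorem}

Expectation does not usually commute with inversion. The reason for the identity is that conditioning on a fixed point tilts the law of $O$ by $\det\sJ$, as in the Kac--Rice formula \cite{aw}, and the tilt cancels the denominator in Cramer's rule. For example, take normalized feedback with $m=2$. The unseen part of $O$ is one sign, so the gain around the loop is $\pm a$ for some $|a|<1$. The two signs have conditional probabilities $(1\mp a)/2$, and the mean of $1/(1\mp a)$ is exactly one.

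\begin{corollary}\label{cor:rb}
Let Assumption \ref{ass:layer} hold.
\begin{enumerate}
\item[(a)] If the feedback is normalized, then $\E[g^{\rm exact}\mid\sF]=g^{\rm JFB}$. Hence $\E\phi(g^{\rm JFB})\le\E\phi(g^{\rm exact})$ for every nonnegative convex function $\phi$.
\item[(b)] If $F_\Theta$ does not depend on its first argument, then $\E[\sJ^{-1}\mid\sF]-\I$ has rank at most one and norm at most $\gamma/(1-\gamma)$.
\item[(c)] Every $\sF$-measurable vector $v$ satisfies
\[
\E\big[\|\sJ^{-\top}v\|^2\mid\sF\big]\le\frac{2\ip{v}{\bar\sJ^{-1}v}-\|v\|^2}{1-\gamma^2},
\]
with equality if $\I-\sJ$ is almost surely $\gamma$ times an orthogonal matrix.
\end{enumerate}
\end{corollary}

\paragraph{Size of the noise}
Take \eqref{eq:wide} at $\Theta=0$, with $L=\infty$ and the centered absolute value. Given $c$, it satisfies Assumption \ref{ass:layer} with $b=sUd$. JFB backpropagates $v=\sigma'(u^\star)\odot c$, a standard Gaussian vector independent of $(O,U)$. By (b), $\bar\sJ^{-1}$ has $n-1$ eigenvalues equal to one, and the last is at least $1/(1+\gamma)$. So (b) and (c) give
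\[
\E\|v\|^2=n,\qquad \E\|\bar\sJ^{-\top}v-v\|^2\le\frac{\gamma^2}{(1-\gamma)^2},\qquad \E\|\sJ^{-\top}v\|^2\ge\frac{n-1}{1-\gamma^2}.
\]
The systematic effect of the linear solve stays bounded as $n$ grows, while the solve multiplies the squared norm by about $1/(1-\gamma^2)$.

\paragraph{Truncated backpropagation}
Training involves many inputs and moving weights, so we turn to \eqref{eq:wide}. Count states backward from the output by setting $u_j=u^{(L-j)}$. If $L=\infty$, every $u_j$ is $u^\star$. Let $D_j=\operatorname{diag}\sigma'(u_j)$ and, for $0\le k\le L-1$,
\begin{equation}\label{eq:gk}
v_0=D_0c,\qquad v_j=D_jW_\Theta^\top v_{j-1},\qquad
g_k(\Theta;d)=\frac1{\sqrt n}\sum_{j=0}^k v_j\,\psi(u_{j+1},d)^\top .
\end{equation}
Then $g_0$ is the JFB direction for the output $\sN_\Theta(d)$, and $g_{L-1}$ is its exact gradient, with $\infty-1=\infty$. When $L=\infty$, the other values of $k$ are the Neumann truncations of \cite{liao}.

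Let $\kappa(\rho)=\E[\sigma(Z)\sigma(Z')]$ for standard Gaussians with correlation $\rho$. The Hermite expansion of $\sigma$ gives $\kappa(\rho)=\sum_j a_j^2\rho^j$ and $\kappa'(\rho)=\E[\sigma'(Z)\sigma'(Z')]\in[-1,1]$. For $t=\ip d{d'}$ define
\[
\rho^{(0)}=t,\qquad \rho^{(l+1)}=\gamma^2\kappa(\rho^{(l)})+s^2t,\qquad \rho_j=\rho^{(L-j)} .
\]
For $\gamma<1$ this recursion is a contraction of $[-1,1]$, and $\rho^{(\infty)}$ is its limit. Set
\begin{equation}\label{eq:K}
K_k(d,d')=\sum_{j=0}^k\gamma^{2j}\big(\kappa(\rho_{j+1})+t+1\big)\prod_{i=0}^j\kappa'(\rho_i),
\qquad K_*(d,d')=(1+t)\,\kappa'(t/2).
\end{equation}
The kernel $K_*$ does not depend on $\gamma$ or $L$. The diagonal value of $K_k$ is
\begin{equation}\label{eq:diag}
\Lambda_k=(\kappa(1)+2)\sum_{j=0}^k\gamma^{2j}\kappa'(1)^{j+1},\qquad\text{and in particular}\quad\Lambda_0\le 5/2 .
\end{equation}

\begin{theorem}\label{thm:orth}
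Let Assumption \ref{ass:wide} hold. Fix $R$, unit inputs $d,d'$, and $0\le k,l\le L-1$. As $n\to\infty$, we have $\sN_0(d)=o_P(1)$ and, uniformly over $\|\Theta\|,\|\Theta'\|\le R$,
\begin{align}
\ip{g_k(\Theta;d)}{g_l(\Theta';d')}&=K_{\min(k,l)}(d,d')+o_P(1),\label{eq:orth}\\
\big|\sN_{\Theta'}(d)-\sN_\Theta(d)-\ip{g_{L-1}(\Theta;d)}{\Theta'-\Theta}\big|&\le o_P(1)\,\|\Theta'-\Theta\|.\label{eq:lin}
\end{align}
\end{theorem}

The case $k=l=L-1$ is the tangent kernel, computed for Gaussian implicit networks by Feng and Kolter \cite{feng} and for general weight-tied networks by Yang \cite{yang}. For JFB the relevant case is $k=0$, $l=L-1$. It says that the part of the gradient deleted at one input is asymptotically orthogonal to the JFB direction at \emph{every} input. A JFB step therefore moves the predictions through the symmetric kernel $K_0$, however ill-conditioned the data may be.

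\section{Training}

\subsection{Convergence}

Fix distinct unit inputs $d_1,\dots,d_N$ and labels $y\in\R^N$. Starting from $\Theta_0=0$, draw independent uniform indices $i_r$ and update
\begin{equation}\label{eq:sgd}
\Theta_{r+1}=\Theta_r-\eta\,\big(\sN_{\Theta_r}(d_{i_r})-y_{i_r}\big)\,g_k(\Theta_r;d_{i_r}).
\end{equation}
Let $G_k$ be the Gram matrix of $K_k$ on these inputs, and let $\mu$ be the least eigenvalue of the Gram matrix of $K_*$. Lemma \ref{lem:kernel} shows that $\mu>0$ and $G_k\succeq\mu\I$. The kernel interpolant of $y$ is
\[
\hat f_k(d;y)=\big(K_k(d,d_1),\dots,K_k(d,d_N)\big)\,G_k^{-1}y .
\]

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass:wide} hold and let $0<\eta\le1/\Lambda_k$. For each $\delta>0$ there is $C$ such that, for all large $n$ and with probability at least $1-\delta$, the iterates \eqref{eq:sgd} converge and
\[
\sum_{i=1}^N\big(\sN_{\Theta_r}(d_i)-y_i\big)^2\le C\Big(1-\frac{\eta\mu}{4N}\Big)^r\qquad\text{for all } r .
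\]
Moreover, let $o_r\in\R^N$ be the outputs on the training inputs at step $r$. For every unit $d$,
\[
\sup_r\big|\sN_{\Theta_r}(d)-\hat f_k(d;o_r)\big|=o_P(1)\qquad\text{as } n\to\infty .
\]
In particular, the prediction of the trained network tends to $\hat f_k(d;y)$.
\end{theorem}

For JFB one may always take $\eta=2/5$. Then neither $C$ nor the rate depends on $\gamma$ or $L$, although the required width does.

\subsection{Finite Width and Inexact Forward Passes}

For $\gamma>1$, the proof of Theorem \ref{thm:conv} uses perturbation bounds that grow exponentially with $L$. The next result avoids them. Consider one pass over i.i.d.\ samples $(d_r,y_r)$ with $\|d_r\|=1$. Before $y_r$ is seen, a \emph{solver} returns a vector $h_r$, normalized so that $\|h_r\|^2=\kappa(1)n$. The solver is arbitrary except that it accesses $O$ only through at most $L-1$ products $x\mapsto Ox$ per sample. It may use acceleration or dropout, and it need not converge. Starting from $\Theta_1=0$, the prediction and the JFB update are
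\begin{gather*}
\psi_r=(h_r/\sqrt n,\,d_r,\,1),\qquad z_r=\gamma Oh_r+sUd_r+\varepsilon\sqrt n\,\Theta_r\psi_r,\qquad \hat y_r=\frac{\ip c{\sigma(z_r)}}{\varepsilon n},\\
\Theta_{r+1}=\Theta_r-\frac{\ell'(\hat y_r,y_r)}{\sqrt N}\,q_r,\qquad q_r=\frac{(\sigma'(z_r)\odot c)\,\psi_r^\top}{\sqrt n}.
\end{gather*}
Here $\ell'$ is a subgradient in the first argument. Write $\|\cdot\|_*$ for the norm of the reproducing kernel Hilbert space (RKHS) of $K_*$.

\begin{theorem}\label{thm:finite}
Let Assumption \ref{ass:wide} hold with $L<\infty$, and let $\sigma'$ be $\beta$-Lipschitz with $\beta\ge1$. Let $\ell\ge0$ be convex and $1$-Lipschitz in its first argument. If $n>NL$ and $\|f\|_*\le B$, then, for an absolute constant $C$,
\[
\frac1N\sum_{r=1}^N\E\,\ell(\hat y_r,y_r)\le\E\,\ell(f(d_1),y_1)+\frac{B^2+3}{2\sqrt N}+C\beta(1+B)\frac{N\sqrt{L\log n}}{n^{1/4}} .
\]
\end{theorem}

So a width polynomial in $N$, $L$, $\beta$ and $B$ suffices, whether or not the solver finds a fixed point.

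\subsection{Comparison to Exact Gradients}

By Theorem \ref{thm:conv}, JFB and the exact gradient both fit the training data. They can differ sharply on new inputs.

\begin{theorem}\label{thm:sep}
Let Assumption \ref{ass:wide} hold, and let $d,d_1,\dots,d_N$ be i.i.d.\ from an atomless law on the unit sphere.
\begin{enumerate}
\item[(a)] If $y_i=f(d_i)$ with $\|f\|_*\le B$, then for every admissible $\gamma$ and $L$ the JFB predictor satisfies
\[
\E\big(\hat f_0(d;y)-f(d)\big)^2\le\frac{5B^2}{2\sqrt N}.
\]
\item[(b)] Suppose that the law is uniform, $\E\sigma(Z)=0$ and $4N\le\Lambda_k$. With probability at least $1-N(N+1)e^{-p/8}$,
\[
|\hat f_k(d;y)|\le\frac{4N}{\Lambda_k}\cdot\frac{\|y\|}{\sqrt N}\qquad\text{for all } y\in\R^N .
\]
\end{enumerate}
\end{theorem}

Part (b) applies to every target. Until $N$ is comparable to $\Lambda_k$ or exponential in $p$, the trained network predicts almost zero on most new inputs. By Theorem \ref{thm:conv}, the same bound holds at intermediate iterates with $o_r$ in place of $y$.

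For the centered absolute value, $\kappa'(1)=1$, so $\Lambda_k\ge2\sum_{j\le k}\gamma^{2j}$. Each additional Neumann term raises this threshold, and the full linear solve raises it above $1/(1-\gamma)$.

\begin{corollary}\label{cor:exp}
Take the centered absolute value, uniform inputs, and labels from $f(d)=\sqrt p\,\ip ed$ with $\|e\|=1$, so that $\E f(d)^2=1$. Suppose that either $L=\infty$ and $1-e^{-p/10}\le\gamma<1$, or $\gamma=1.1$ and $p\le L<\infty$. The infinite-width JFB predictor $\hat f_0$ has mean squared error at most $8p/\sqrt N$. The infinite-width exact-gradient predictor $\hat f_{L-1}$ has mean squared error at least $1-o(1)$ as $p\to\infty$, uniformly over $N\le e^{p/20}$.
\end{corollary}

\section{Conclusion}
When normalized feedback passes through a random orthogonal layer, JFB is the conditional mean of the exact gradient. In the wide, lazy network studied here, the remainder is not needed for convergence and can be very costly for generalization. Theorem \ref{thm:id} also locates the part of the Jacobian that does carry signal, namely the term $F_1$ and a rank-one part of the random layer. A natural next step is to backpropagate through learned feedback alone and to analyze that method in the feature-learning regime.

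{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{agarwala} A. Agarwala and S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. ICML, 2022.
\bibitem{anil} C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
\bibitem{aronszajn} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{bai} S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. NeurIPS, 2019.
\bibitem{balduzzi} D. Balduzzi et al. The shattered gradients problem. ICML, 2017.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bolte} J. Bolte, E. Pauwels and S. Vaiter. One-step differentiation of iterative algorithms. NeurIPS, 2023.
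\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{cao} Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{dr} S. Dandapanthula and A. Ramdas. Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.
\bibitem{feng} Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062.
\bibitem{gao} T. Gao et al. A global convergence theory for deep ReLU implicit networks via over-parameterization. ICLR, 2022.
\bibitem{gelphman} E. Gelphman, D. Verma, N. T. Yang, S. Osher and S. Wu Fung. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.
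\bibitem{geng} Z. Geng, X.-Y. Zhang, S. Bai, Y. Wang and Z. Lin. On training implicit models. NeurIPS, 2021.
\bibitem{gg} C. Godsil and I. Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, 1981.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel. NeurIPS, 2018.
\bibitem{kawaguchi} K. Kawaguchi. On the theory of implicit deep learning: global convergence with implicit layers. ICLR, 2021.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{liao} R. Liao et al. Reviving and improving recurrent back-propagation. ICML, 2018.
\bibitem{metz} L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803.
\bibitem{rangan} S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{sv} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
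\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{jfb} S. Wu Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher and W. Yin. JFB: Jacobian-free backpropagation for implicit networks. AAAI, 2022. arXiv:2103.12803.
\bibitem{xiao} L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem{yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
\end{thebibliography}}

\appendix
\section*{\LARGE Appendix}
\section{Proofs}

We begin with two lemmas, then recall and prove each result in order. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite. If $K\succeq K'\succeq0$, the RKHS of $K$ contains that of $K'$ with no larger norm \cite{aronszajn}.

\begin{lemma}\label{lem:kernel}
Under Assumption \ref{ass:wide}, $K_k\succeq K_0\succeq K_*$. The Gram matrix of $K_*$ on distinct unit vectors is positive definite.
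\end{lemma}
\begin{proof}
Sums, products and limits of positive semidefinite kernels are positive semidefinite, and $\kappa,\kappa'$ have nonnegative Taylor coefficients. By induction, $\rho^{(l)}\succeq t/2$ for all $l\le\infty$. Hence each term of $K_k$ is positive semidefinite and $\kappa'(\rho_0)\succeq\kappa'(t/2)$. This proves the first claim.

A non-affine Lipschitz function is not a polynomial, so $a_{j+1}\ne0$ for infinitely many $j$. Let $\alpha$ be a null vector of the Gram matrix of $K_*$, and put $t_{ii'}=\ip{d_i}{d_{i'}}$. Then $\sum_{i,i'}\alpha_i\alpha_{i'}t_{ii'}^j(1+t_{ii'})=0$ for each such $j$. As $j\to\infty$ this sum tends to $2\|\alpha\|^2$, so $\alpha=0$.
\end{proof}

The second lemma is a form of the conditioning technique of \cite{bolthausen,rangan}. A \emph{frame} is a matrix with orthonormal columns.

\begin{lemma}\label{lem:query}
Let $O$ be an $n\times n$ Haar matrix independent of a random element $\xi$. Let $m\le n$, and for $j\le m$ let $h_j$ be a function of $(\xi,Oh_1,\dots,Oh_{j-1})$. There are $n\times m$ frames $X$ and $Y=OX$ such that every $h_j$ lies in the range of $X$, the frame $Y$ is uniform and independent of $\xi$, and $X$ is a function of $(\xi,Y)$. On an enlarged probability space there is also a Haar matrix $\tilde O$, independent of $(\xi,Y)$, with $\operatorname{rank}(O-\tilde O)\le m$.
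\end{lemma}
\begin{proof}
Choose a unit vector $x_j\perp x_1,\dots,x_{j-1}$ measurably so that $h_j\in\operatorname{span}(x_1,\dots,x_j)$, and set $y_j=Ox_j$. Then $x_j$ is a function of $(\xi,y_1,\dots,y_{j-1})$. By induction, given these variables, $O$ is uniform subject to $Ox_i=y_i$ for $i<j$. So $y_j$ is uniform on the unit sphere orthogonal to $y_1,\dots,y_{j-1}$. This proves the claims about $X$ and $Y$.

Now take a Haar $\tilde O$ independent of $(\xi,Y)$. A product $P$ of at most $m$ reflections, depending only on $(\tilde OX,Y)$, maps $\tilde OX$ to $Y$. Given $(\xi,Y)$, the law of $P\tilde O$ is invariant under right multiplication by the orthogonal matrices that fix $X$. Thus $P\tilde O$ is uniform subject to mapping $X$ to $Y$. This is also the conditional law of $O$, so we may take $O=P\tilde O$.
\end{proof}

A uniform frame can be written $Y=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ a standard Gaussian $n\times m$ matrix independent of $\xi$. The standard bounds on the singular values of $\Gamma$ \cite{vershynin} give
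\begin{equation}\label{eq:frame}
\E\|Y-\Gamma/\sqrt n\|^2\le Cm/n .
\end{equation}

\medskip\noindent\textbf{Theorem \ref{thm:id}.} \emph{Under Assumption \ref{ass:layer}, $\E[\sJ^{-1}\mid\sF]=\bar\sJ^{-1}$.}
\begin{proof}
We compute the joint law of $(u^\star,O)$ (Step 1), average the minors of $\sJ$ over symmetries that preserve the activations (Step 2), and combine the two (Step 3).

\textbf{Step 1.} For each $O$, the map $\Phi_O(u)=u-F_\Theta(u,OH(u))$ is the identity minus a contraction. It is therefore a bi-Lipschitz bijection of $\R^n$, and $u^\star=\Phi_O^{-1}(b)$. By Rademacher's theorem, $H$ is differentiable outside a null set, which does not depend on $O$. Outside this set, $\Phi_O$ has the derivative $\sJ(u,O)$ given by \eqref{eq:Jbar}. Since $\|\I-\sJ(u,O)\|\le\gamma$, its determinant is positive. Let $\pi$ be the density of $b$. The substitution $b=\Phi_O(u)$ shows that $(u^\star,O)$ has the law
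\begin{equation}\label{eq:law}
\pi(\Phi_O(u))\,\det\sJ(u,O)\;du\,dO .
\end{equation}
In particular $H$ is almost surely differentiable at $u^\star$.

\textbf{Step 2.} Fix a point $u$ of differentiability, put $h=H(u)$, and let $e_1,\dots,e_r$ be an orthonormal basis of $h^\perp$. For $\zeta\in\{\pm1\}^r$, let $R_\zeta$ be the orthogonal map that fixes $h$ and sends $e_j$ to $\zeta_je_j$. Replacing $O$ by $OR_\zeta$ preserves Haar measure and the vector $w=Oh$. It therefore preserves $\Phi_O(u)$, $F_1$, $F_2$ and $\bar\sJ$. Moreover,
\[
\sJ(u,OR_\zeta)=\bar\sJ-\sum_{j=1}^r\zeta_j\,(F_2Oe_j)(e_j^\top H').
\]
Each $\zeta_j$ multiplies a matrix of rank at most one, so every minor of the left side is affine in each $\zeta_j$ separately. Its average over the signs is thus its value at $\zeta=0$. (Sign averaging of determinants goes back to \cite{gg}.) Hence
\begin{equation}\label{eq:minors}
\operatorname{avg}_\zeta\det\sJ(u,OR_\zeta)=\det\bar\sJ,\qquad
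\operatorname{avg}_\zeta\adj\sJ(u,OR_\zeta)=\adj\bar\sJ .
\end{equation}
Also $\bar\sJ$ is the average of the matrices $\sJ(u,OR_\zeta)$. So $\|\I-\bar\sJ\|\le\gamma$, and $\bar\sJ$ is invertible.

\textbf{Step 3.} Let $\varphi(u,w)$ be bounded and measurable, and abbreviate $\omega=\varphi(u,w)\pi(\Phi_O(u))$. Both $\omega$ and $\bar\sJ$ are unchanged by the symmetries of Step 2. Integrating over $O$ first and using \eqref{eq:law} and \eqref{eq:minors},
\[
\E[\varphi\,\sJ^{-1}]=\iint\omega\adj\sJ=\iint\omega\adj\bar\sJ=\iint\omega\,\bar\sJ^{-1}\det\bar\sJ=\iint\omega\,\bar\sJ^{-1}\det\sJ=\E[\varphi\,\bar\sJ^{-1}].
\]
The integrals converge absolutely because all singular values of $\sJ$ and $\bar\sJ$ lie in $[1-\gamma,1+\gamma]$. Since $\bar\sJ$ is $\sF$-measurable, the theorem follows.
\end{proof}

\noindent\textbf{Corollary \ref{cor:rb}.} \emph{For normalized feedback, JFB is the conditional mean of the gradient. The rank and second moment bounds (b) and (c) also hold.}
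\begin{proof}
For (a), $F_1=0$, and $h^\top H'=0$ because it is the derivative of $\|H\|^2/2$. Thus $\bar\sJ=\I$. Insert Theorem \ref{thm:id} into \eqref{eq:grad}, and apply the conditional Jensen inequality for the second claim. For (b), $\I-\bar\sJ$ has rank at most one and norm at most $\gamma$, and $\bar\sJ^{-1}-\I=\bar\sJ^{-1}(\I-\bar\sJ)$. For (c), the vector $\lambda=\sJ^{-\top}v$ satisfies $\|\lambda-v\|=\|(\I-\sJ)^\top\lambda\|\le\gamma\|\lambda\|$. Squaring gives $(1-\gamma^2)\|\lambda\|^2\le2\ip\lambda v-\|v\|^2$, with equality in the orthogonal case. Now take conditional expectations.
\end{proof}

\noindent\textbf{Theorem \ref{thm:orth}.} \emph{Under Assumption \ref{ass:wide}, $\sN_0(d)=o_P(1)$, and \eqref{eq:orth} and \eqref{eq:lin} hold uniformly on bounded sets of weights.}
\begin{proof}
At $\Theta=0$ we describe the forward states (Step 1) and, for finite $L$, the backward vectors (Step 2). We then show that the backward vectors are stable under small perturbations (Step 3). This handles both $L=\infty$ (Step 4) and $\Theta\ne0$ (Step 5). In Steps 1, 2 and 4, a prime on a vector or on $D_j$ refers to the input $d'$.

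\textbf{Step 1.} We claim that the empirical law of the coordinate pairs of $(u^{(l)},u'^{(l)})$ converges in probability, in the $2$-Wasserstein distance, to that of two standard Gaussians with correlation $\rho^{(l)}$. For $l=0$ this is the law of large numbers.

For the inductive step, apply Lemma \ref{lem:query} with $\xi=U$ to the products with $O$ in the first $l+1$ iterations on both inputs. It gives
\[
u^{(l+1)}=\gamma\sqrt n\,Y\alpha+sUd,\qquad \alpha=X^\top\sigma(u^{(l)})/\sqrt n,
\]
and likewise for $d'$. By the inductive hypothesis, $\|\alpha\|^2$ and $\|\alpha'\|^2$ tend to $\kappa(1)$, and $\ip\alpha{\alpha'}$ tends to $\kappa(\rho^{(l)})$. By \eqref{eq:frame}, the empirical law of the rows of $(\sqrt nY,U)$ tends to a standard Gaussian law of fixed dimension. A linear map, random or not, increases Wasserstein distances by at most its norm. This proves the claim for finite $l$.

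If $\gamma<1$, then $\|u^\star-u^{(l)}\|\le\gamma^l\|u^{(1)}-u^{(0)}\|/(1-\gamma)=\gamma^lO_P(\sqrt n)$, so the claim extends to $l=\infty$. As $\sigma'$ is bounded and almost everywhere continuous, we obtain
\begin{equation}\label{eq:fwd}
\tfrac1n\tr(D_jD_j')\to\kappa'(\rho_j),\qquad \ip{\psi(u_j,d)}{\psi(u_j',d')}\to\kappa(\rho_j)+t+1
\end{equation}
in probability. The states are independent of $c$, so $\sN_0(d)=O_P(1/(\varepsilon\sqrt n))=o_P(1)$.

\textbf{Step 2.} Let $L<\infty$. We show that, in probability,
\begin{equation}\label{eq:bwd}
\tfrac1n\ip{v_i}{v_j'}\to\begin{cases}\gamma^{2j}\prod_{r=0}^j\kappa'(\rho_r)&\text{if } i=j,\\0&\text{if } i\ne j.\end{cases}
\end{equation}
Take $\tilde O$ from Lemma \ref{lem:query} applied to both forward passes. It is independent of all the matrices $D_j,D_j'$, and $c$ remains independent of everything else. Replacing $O$ by $\tilde O$ in \eqref{eq:gk} changes $v_j$ by $Mc$, where $M$ has bounded rank and norm and is independent of $c$. This change has norm $O_P(1)$, so we may make the replacement.

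The recursion now uses only products with the Haar matrix $\tilde O^\top$. Apply Lemma \ref{lem:query} to that matrix, with $\xi$ consisting of $c$ and all $D_j,D_j'$. We get a uniform frame $\tilde Y$, independent of $\xi$ and with a fixed number of columns, such that
\[
\tilde O^\top v_i=\tilde Yx_i,\qquad \tilde O^\top v_j'=\tilde Yx_j',\qquad \ip{x_i}{x_j'}=\ip{v_i}{v_j'} .
\]
All these vectors have norm $O_P(\sqrt n)$. For $E=D_iD_j'$, \eqref{eq:frame} and Chebyshev's inequality give $\tilde Y^\top E\tilde Y=\frac1n\tr(E)\,\I+o_P(1)$ and $\|\tilde Y^\top Ec\|=O_P(1)$. Therefore
\begin{align*}
\tfrac1n\ip{v_{i+1}}{v_{j+1}'}&=\gamma^2\cdot\tfrac1n\tr(D_{i+1}D_{j+1}')\cdot\tfrac1n\ip{v_i}{v_j'}+o_P(1),\\
\tfrac1n\ip{v_0}{v_{j+1}'}&=o_P(1),\qquad\qquad \tfrac1n\ip{v_0}{v_0'}=\tfrac1n\tr(D_0D_0')+o_P(1).
\end{align*}
Together with \eqref{eq:fwd} and the symmetry between $d$ and $d'$, these relations give \eqref{eq:bwd}.

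\textbf{Step 3.} Let $L\le\infty$ and fix a finite $j$. A \emph{$\delta$-perturbation} replaces $\gamma O$ in \eqref{eq:gk} by some $\tilde W$ with $\|\tilde W-\gamma O\|\le\delta$. It also replaces each $D_i$, $i\le j$, by the diagonal matrix $\tilde D_i$ of coordinatewise difference quotients of $\sigma$ between two vectors within $\delta\sqrt n$ of $u_i$. Where the two coordinates agree, the entry is the value of $\sigma'$. Let $\tilde v_j$ be the resulting vector. We claim that for each $\theta>0$,
\begin{equation}\label{eq:stab}
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb P\Big(\sup\|\tilde v_j-v_j\|>\theta\sqrt n\Big)=0,
\end{equation}
where the supremum is over all $\delta$-perturbations.

Outside a set of at most $2\delta n$ coordinates, both vectors are within $\sqrt\delta$ of $u_i$. The function $\sigma'$ is uniformly continuous near any compact set that avoids its exceptional points. By Step 1, such a set can be chosen to contain all but an arbitrarily small fraction of the coordinates of $u_i$. Hence $\sup\|\tilde D_i-D_i\|_F/\sqrt n\to0$ in the sense of \eqref{eq:stab}.

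Let $r_0=c$ and $r_i=\gamma O^\top v_{i-1}$. Given $(O,U)$, each coordinate of $r_i$ is a centered Gaussian of variance at most $\gamma^{2i}$, so $\|r_i\|_4^4=O_P(n)$. By Cauchy--Schwarz,
\[
\|(\tilde D_i-D_i)r_i\|^2\le2\|\tilde D_i-D_i\|_F\,\|r_i\|_4^2,
\]
which is negligible compared with $n$ in the same sense. Now \eqref{eq:stab} follows by induction from $\tilde v_0-v_0=(\tilde D_0-D_0)r_0$ and
\[
\tilde v_i-v_i=\tilde D_i\tilde W^\top(\tilde v_{i-1}-v_{i-1})+\tilde D_i(\tilde W-\gamma O)^\top v_{i-1}+(\tilde D_i-D_i)r_i .
\]

\textbf{Step 4.} Let $L=\infty$. The last $j+1$ states of the network with $L'<\infty$ iterations define a $\delta$-perturbation with $\delta=\gamma^{L'-j}O_P(1)$. Let $n\to\infty$ and then $L'\to\infty$. By \eqref{eq:stab} and the continuity of $\kappa'$, the limits \eqref{eq:bwd} hold for $L=\infty$ as well.

\textbf{Step 5.} For $\|\Theta\|\le R$ we have $\|W_\Theta-\gamma O\|\le\varepsilon R$ and
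\[
\|u_j(\Theta)-u_j(0)\|\le(\gamma+\varepsilon R)\|u_{j+1}(\Theta)-u_{j+1}(0)\|+\varepsilon R\sqrt n\,\|\psi(u_{j+1}(0),d)\| .
\]
So all states move by $O_P(\varepsilon\sqrt n)$, uniformly in $\Theta$. By Step 3, each term of $g_k(\Theta;d)$ is uniformly within $o_P(1)$ of its value at $\Theta=0$. If $L=\infty$ and $n$ is large, the $j$th term has norm at most $((1+\gamma)/2)^jO_P(1)$, so tails are uniformly negligible. Combining this with \eqref{eq:fwd} and \eqref{eq:bwd} proves \eqref{eq:orth}.

Finally, let $\Delta_j=u_j(\Theta')-u_j(\Theta)$, and let $\tilde D_j$ hold the difference quotients of $\sigma$ between these two states. Then, exactly,
\[
\sN_{\Theta'}(d)-\sN_\Theta(d)=\frac{\ip{\tilde D_0c}{\Delta_0}}{\varepsilon n},\qquad
\Delta_j=W_{\Theta'}\tilde D_{j+1}\Delta_{j+1}+\varepsilon\sqrt n\,(\Theta'-\Theta)\,\psi(u_{j+1}(\Theta),d).
\]
Unrolling gives $\sN_{\Theta'}(d)-\sN_\Theta(d)=\ip{\tilde g}{\Theta'-\Theta}$, where $\tilde g$ is $g_{L-1}(\Theta;d)$ with $(\tilde D_j,W_{\Theta'})$ in place of $(D_j,W_\Theta)$. Step 3 and the same tail bound give $\sup\|\tilde g-g_{L-1}(\Theta;d)\|=o_P(1)$. This is \eqref{eq:lin}.
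\end{proof}

\noindent\textbf{Theorem \ref{thm:conv}.} \emph{At large width the iteration \eqref{eq:sgd} converges linearly, and its predictions follow the kernel interpolant.}
\begin{proof}
The iteration is a perturbed randomized Kaczmarz method \cite{sv}. We show that a Lyapunov function decays while the weights are bounded (Step 1), that the weights stay bounded (Step 2), and that the predictions are as claimed (Step 3). Write $G=G_k$, $\Lambda=\Lambda_k$, $e_r=o_r-y$ and $V(e)=e^\top G^{-1}e$. Then $\mu V(e)\le\|e\|^2\le N\Lambda V(e)$.

\textbf{Step 1.} Fix $M>0$ and $\omega\in(0,1)$. Let $\nu$ be the first $r$ for which $\sum_{r'<r}\eta|e_{r',i_{r'}}|>M$. We use Theorem \ref{thm:orth} on the training inputs and $d$, on an event of initializations whose probability tends to one. It bounds $\|g_k\|$ by $\sqrt\Lambda+1$, so $\|\Theta_r\|\le(\sqrt\Lambda+1)M$ for $r<\nu$. The errors are bounded on this ball, so the next iterate lies in a larger ball whose radius does not depend on $n$. Apply the theorem on the larger ball. Then the vector of initial outputs has norm at most $\omega$. Also, for $r<\nu$ and $i=i_r$,
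\begin{equation}\label{eq:step}
e_{r+1}=e_r-\eta\,e_{r,i}\,(G\mathbf 1_i+\xi_r),\qquad
\sN_{\Theta_{r+1}}(d)=\sN_{\Theta_r}(d)-\eta\,e_{r,i}\,\big(K_k(d,d_i)+\xi_r'\big),
\end{equation}
where $\mathbf 1_i$ is the $i$th basis vector and $\|\xi_r\|,|\xi_r'|\le\omega$. Expanding $V$ and using $\eta\Lambda\le1$ gives
\[
V(e_{r+1})\le V(e_r)-\eta\,e_{r,i}^2+C_1\omega\|e_r\|^2,
\]
where $C_1$ depends only on $\eta$ and $\mu$. Choose $\omega\le\eta/(2NC_1)$ and put $a=\eta\mu/(2N)$. Averaging over the indices,
\begin{equation}\label{eq:decay}
\E\big[V(e_r)\mathbf 1_{\{r<\nu\}}\big]\le(1-a)^rV_0,\qquad V_0=(\|y\|+1)^2/\mu .
\end{equation}

\textbf{Step 2.} By \eqref{eq:decay},
\[
\E\sum_{r<\nu}\eta|e_{r,i_r}|\le\eta\sqrt{N\Lambda V_0}\sum_{r\ge0}(1-a)^{r/2}=:C_2,\qquad
\E\sum_{r<\nu}\frac{V(e_r)}{(1-a/2)^r}\le\frac{2V_0}a .
\]
The constant $C_2$ does not depend on $M$, and $\mathbb P(\nu<\infty)\le C_2/M$ by Markov's inequality. On $\{\nu=\infty\}$ the weights follow a path of finite length, so they converge. Taking $M$ large and applying Markov's inequality to the second sum proves the stated rate.

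\textbf{Step 3.} On $\{\nu=\infty\}$, put $\alpha_r=-\eta\sum_{r'<r}e_{r',i_{r'}}\mathbf 1_{i_{r'}}$. Summing \eqref{eq:step} gives
\[
\|o_r-G\alpha_r\|\le(M+1)\omega,\qquad \Big|\sN_{\Theta_r}(d)-\sum_i\alpha_{r,i}K_k(d,d_i)\Big|\le(M+1)\omega .
\]
Eliminating $\alpha_r$ bounds $|\sN_{\Theta_r}(d)-\hat f_k(d;o_r)|$ by $(1+\sqrt N\Lambda/\mu)(M+1)\omega$ for all $r$. Take $M$ large, then $\omega$ small, then $n$ large.
\end{proof}

\noindent\textbf{Theorem \ref{thm:finite}.} \emph{One-pass JFB competes with every $f$ with $\|f\|_*\le B$, at polynomial width and for every admissible solver.}
\begin{proof}
We follow the online argument used for explicit networks in \cite{cao}. We build comparison weights (Step 1), control the feedback uniformly over the solver's choices (Step 2), and sum the regret (Step 3). Throughout, $C$ denotes absolute constants.

\textbf{Step 1.} For a standard Gaussian $x\in\R^p$, consider the random feature
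\[
\Psi_x(d)=\E_Z\big[\sigma'(\sqrt{1-s^2}\,Z+s\ip xd)\big]\,(d,1).
\]
Its kernel is $(1+t)\kappa'(s^2t)\succeq K_*$. Hence $f(d)=\E_x\ip{\phi(x)}{\Psi_x(d)}$ for some $\phi$ with $\E\|\phi(x)\|^2\le B^2$. Let $\Theta^*$ have $i$th row $(0,\,c_i\phi(U_i))/\sqrt n$, where $U_i$ is the $i$th row of $U$. Then $\E\|\Theta^*\|^2\le B^2$. In round $r$,
\[
\ip{q_r}{\Theta^*}=\frac1n\sum_i\xi_i\,\sigma'(z_{r,i}),\qquad \xi_i=c_i^2\ip{\phi(U_i)}{(d_r,1)},\qquad \E\xi_i^2\le6B^2 .
\]

\textbf{Step 2.} The whole run uses at most $m=NL$ products with $O$ and none with $O^\top$. Lemma \ref{lem:query} and \eqref{eq:frame} give a Gaussian $n\times m$ matrix $\Gamma$, independent of $U$, $c$ and the data, such that
\[
\|\gamma Oh_r-\Gamma\alpha_r\|\le\theta\sqrt n,\qquad \|\alpha_r\|=\sqrt{1-s^2},\qquad \E\theta^2\le Cm/n .
\]
Here $\alpha_r=\gamma X^\top h_r/\sqrt n$. Let $\bar z(\alpha)=\Gamma\alpha+sUd_r$. For each fixed $\alpha$ of norm $\sqrt{1-s^2}$, given $d_r$, the variable $\xi_i\sigma'(\bar z_i(\alpha))$ has mean $f(d_r)$. With suprema over this sphere,
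\begin{equation}\label{eq:unif}
\E\sup_\alpha\Big|\frac1n\sum_ic_i\sigma(\bar z_i(\alpha))\Big|\le C\sqrt{\frac mn},\qquad
\E\sup_\alpha\Big|\frac1n\sum_i\xi_i\sigma'(\bar z_i(\alpha))-f(d_r)\Big|\le C\beta B\sqrt{\frac mn}.
\end{equation}
To see the second bound, symmetrize with random signs $\zeta_i$ and subtract the value at $\alpha=0$, which costs at most $CB/\sqrt n$. The $i$th summand is then a $\beta$-Lipschitz function of $\xi_i\ip{\Gamma_i}\alpha$ that vanishes at zero. The contraction principle \cite[Theorem 4.12]{lt} removes these functions at the cost of a factor $2\beta$, leaving $\frac1n\E\|\sum_i\zeta_i\xi_i\Gamma_i\|\le CB\sqrt{m/n}$. The first bound is proved in the same way, using $|\sigma(x)|\le2+|x|$.

\textbf{Step 3.} Put $Q^2=\frac52\|c\|^2/n$. Since $\|\psi_r\|^2\le5/2$, we have $\|q_r\|\le Q$ and $\|\Theta_r\|\le\sqrt NQ$. So $\Delta=\varepsilon\sqrt n\,\Theta_r\psi_r$ satisfies $\|\Delta\|\le2\varepsilon\sqrt{nN}Q$. Taylor's theorem at $z_r$ gives
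\[
|\hat y_r-\ip{q_r}{\Theta_r}|\le\frac{|\ip c{\sigma(z_r-\Delta)}|}{\varepsilon n}+\frac{\beta\|c\|_\infty\|\Delta\|^2}{2\varepsilon n}.
\]
The vector $z_r-\Delta$ is within $\theta\sqrt n$ of $\bar z(\alpha_r)$. Using \eqref{eq:unif}, the Lipschitz bounds on $\sigma$ and $\sigma'$, and Cauchy--Schwarz,
\begin{align*}
\E|\hat y_r-\ip{q_r}{\Theta_r}|&\le C\big(\varepsilon^{-1}\sqrt{m/n}+\beta\varepsilon N\sqrt{\log n}\big),\\
\E|\ip{q_r}{\Theta^*}-f(d_r)|&\le C\beta B\big(\sqrt{m/n}+\varepsilon\sqrt N\big).
\end{align*}
With $\varepsilon=n^{-1/4}$, their sum is at most $C\beta(1+B)N\sqrt{L\log n}\,n^{-1/4}$. By convexity, $\ell(\hat y_r,y_r)-\ell(f(d_r),y_r)$ is at most $\ell'(\hat y_r,y_r)\ip{q_r}{\Theta_r-\Theta^*}$ plus the two absolute errors above. Expanding $\|\Theta_{r+1}-\Theta^*\|^2$ and telescoping,
\[
\sum_{r=1}^N\ell'(\hat y_r,y_r)\ip{q_r}{\Theta_r-\Theta^*}\le\frac{\sqrt N}2\big(\|\Theta^*\|^2+Q^2\big).
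\]
Take expectations and divide by $N$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:sep}.} \emph{The JFB interpolant has risk at most $5B^2/(2\sqrt N)$. For centered $\sigma$ and uniform inputs, $\hat f_k$ is small on new inputs when $N\ll\min\{\Lambda_k,e^{p/16}\}$.}
\begin{proof}
(a) Work in the RKHS of $K_0$, where $f$ has norm at most $B$ by Lemma \ref{lem:kernel}. The interpolant is the orthogonal projection of $f$ onto the span of the functions $K_0(d_i,\cdot)$. So $e=\hat f_0-f$ has norm at most $B$ and vanishes on the sample. Let $\Sigma=\E[K_0(d,\cdot)\otimes K_0(d,\cdot)]$, and let $\hat\Sigma$ be its sample version. Then
\[
\E_d\,e(d)^2=\ip e{(\Sigma-\hat\Sigma)e}\le B^2\|\Sigma-\hat\Sigma\|_{\rm HS}.
\]
The operator $\hat\Sigma$ is an average of $N$ independent terms of Hilbert--Schmidt norm $\Lambda_0\le5/2$. Thus $\E\|\Sigma-\hat\Sigma\|_{\rm HS}\le5/(2\sqrt N)$.

(b) Two independent uniform unit vectors have $|t|>1/2$ with probability at most $2e^{-p/8}$ \cite{ball}. So, with the stated probability, $|t|\le1/2$ for all pairs among $d,d_1,\dots,d_N$. Consider one such pair. Since $a_0=0$, we have $|\kappa(\rho)|\le\kappa(1)|\rho|$, and induction gives $|\rho^{(l)}|\le|t|\le1/2$ for all $l$. For $|\rho|\le1/2$,
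\[
|\kappa'(\rho)|\le\sum_{j\ge1}j\,2^{1-j}a_j^2\le\kappa(1).
\]
Both $\kappa(1)$ and $\gamma^2\kappa(1)$ are at most $1/2$. So the $j$th term of \eqref{eq:K} has absolute value at most $2^{-j}$, and $|K_k|\le2$ on every such pair. By Gershgorin's theorem, $G_k\succeq(\Lambda_k-2N)\I\succeq\frac12\Lambda_k\I$. Hence $|\hat f_k(d;y)|\le2\sqrt N\cdot2\|y\|/\Lambda_k$.
\end{proof}

\noindent\textbf{Corollary \ref{cor:exp}.} \emph{In the two stated regimes, JFB has error at most $8p/\sqrt N$ on a linear target, and the exact gradient has error at least $1-o(1)$ for $N\le e^{p/20}$.}
\begin{proof}
Here $\kappa(1)=1-2/\pi$, so Assumption \ref{ass:wide} holds in both regimes. Also $\kappa'(\rho)=\frac2\pi\arcsin\rho$, so $K_*\succeq t/\pi$ and $\|f\|_*^2\le\pi p$. Theorem \ref{thm:sep}(a) gives the first bound.

By \eqref{eq:diag}, $\Lambda_{L-1}\ge2/(1-\gamma^2)$ in the first regime and $\Lambda_{L-1}\ge2\cdot1.21^{p-1}$ in the second. Both are at least $e^{p/10}$. Let $N\le e^{p/20}$ with $p$ large. Since $|y_i|\le\sqrt p$, Theorem \ref{thm:sep}(b) gives $|\hat f_{L-1}(d;y)|\le4\sqrt p\,e^{-p/20}$ with probability at least $1-2e^{-p/40}$. As $\E f(d)^2=1$ and $\E f(d)^4\le3$, this event alone contributes $1-o(1)$ to the mean squared error.
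\end{proof}

\end{document}
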